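# Online Sparse Reinforcement Learning with a Perishable Exploratory Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse linear Markov decision process (MDP) with many actions, a learner that is handed an exploratory policy can achieve dimension-free regret, while a learner that must find one cannot. We study what happens when the policy is handed over once and the transitions then drift, so that it eventually stops being exploratory. Let $s$ be the sparsity, $C$ the eigenvalue guaranteed by the exploratory policies and $\rho$ the drift per episode. For a fixed horizon and in high dimension, we show that the minimax dynamic regret per episode is, up to logarithmic factors,
$$\min\Big\{1,\ \big(s^2\rho/C\big)^{1/4}+s^5\rho/C^4\Big\}.$$
The term in $\rho^{1/4}$ is the cost of tracking the optimal policy. The term linear in $\rho$ is the cost of keeping an exploratory policy, and it is absent in bandits. Below the critical speed $C^4/s^5$, one exploratory policy suffices, because its data can be used to build its successor. Above that speed, a single burst of drift causes linear regret that persists after the drift has stopped. For constant $C$ the optimal rate is attained in polynomial time.

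## 1 Introduction

Sparsity allows a regression model to use many more features than samples, provided the data are well conditioned. In reinforcement learning (RL), the learner has to collect such data itself. Hao et al. (2021) showed that this is the central difficulty in sparse linear MDPs. Given a policy with well-conditioned feature covariance, called an exploratory policy, the regret over $N$ episodes is $\tilde O(s^{2/3}N^{2/3})$. If such a policy only exists, the regret can be linear until $N$ is comparable to the ambient dimension $d$.

An exploratory policy is therefore a valuable resource. It is also perishable. In a bandit, whether a policy is exploratory does not depend on the unknown parameter. In an MDP it depends on the transitions, and when these change, the policy may no longer reach the states that made its data useful. This leads to our question:

<p align="center"><i>Can a learner that is given one exploratory policy keep having one while the MDP drifts, and at what cost?</i></p>

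The usual response to drift is to restart periodically. Here a restart discards exactly what the learner cannot afford to find again. The alternative is to build a new exploratory policy from the data of the old one before the old one expires. We determine how fast the MDP may move for this to be possible, and how much regret it costs.

**Contribution.** We consider episodic sparse linear MDPs whose parameters move by at most $\rho$ in $\ell_1$-norm per episode. The active features may change as well. Each MDP in the sequence has a policy whose feature covariance has smallest eigenvalue at least $C$, and the learner is given such a policy for the first MDP only. Define
$$F(\rho)=\min\Big\{1,\ \Big(\frac{s^2\rho}{C}\Big)^{1/4}+\frac{s^5\rho}{C^4}\Big\}.\tag{1}$$

- We prove that every learner has dynamic regret $\Omega(NF(\rho))$ when $1/\rho\lesssim N\lesssim d/s^2$. The hard instances repeatedly move the route to a set of rarely visited states. Following a move is expensive, and ignoring one may lose the route for good.
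- We give a self-renewing version of sparse fitted Q-iteration whose regret is $\tilde O(NF(\rho))$ for fixed horizon. The dependence on $d$ and on the number of actions is polylogarithmic, and there is none on the number of states. A polynomial-time variant has the same guarantee with $\rho/C$ in place of $\rho$.

The second term in (1) has a simple explanation. States visited with probability $C/s$ can be indispensable for conditioning. Locating the action that leads to them takes about $s^2/(C(C/s)^2)=s^4/C^3$ episodes. The drift can replace that action in about $C/(s\rho)$ episodes. The ratio of these two times is the fraction of episodes spent on upkeep.

### 1.1 Related work

For stationary sparse linear bandits, the $N^{2/3}$ rate is due to Hao et al. (2020), and Jang et al. (2022) sharpened its dependence on $s$ and $C$. For stationary sparse MDPs, later work removed the oracle of Hao et al. (2021) by assuming that the uniform policy (Kim et al., 2024) or every policy (Zhu et al., 2023) is well conditioned, or by paying polynomially in the number of actions (Golowich et al., 2024). Wagenmaker et al. (2022) collect well-conditioned data from scratch at a cost polynomial in $d$.

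Dynamic regret bounds are known for linear MDPs (Touati and Vincent, 2020; Wei and Luo, 2021; Zhou et al., 2022) and low-rank MDPs (Cheng et al., 2023). They are polynomial in $d$ or in the number of actions, and so are vacuous in our regime. Following Besbes et al. (2014), they depend on the total amount of drift. In multi-armed bandits, a bound on the total drift and the corresponding bound on its speed give the same minimax rate (Krishnamurthy and Gopalan, 2021). Remark 1 shows that this fails here.

The closest ideas come from transfer learning. Wagenmaker et al. (2024) carry exploratory policies from a simulator to one nearby MDP, and Li et al. (2023) use the solution of each task in a curriculum to start the next. Neither treats sparsity or drift whose pace is outside the learner's control. We know of no earlier result on the cost of maintaining an exploratory policy in a sparse MDP.

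Our proofs use several existing tools. Hiding informative states behind one of many actions is the idea of Hao et al. (2021), and our second-moment calculation is of the kind used by Ingster et al. (2010). The algorithm uses the semidefinite relaxation of d'Aspremont et al. (2007) and the reduction of concave objectives to repeated planning (Hazan et al., 2019; Miryoosefi et al., 2019). Its regression step is a form of the penalized $\ell_1$-recovery of Juditsky and Nemirovski (2011), with test vectors similar to those of Javanmard and Montanari (2014).

## 2 Preliminaries

**Notation.** For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\sigma_{\min}$ is the smallest eigenvalue. We write $\mathbf 1_S$ for the indicator vector of a set $S$ and $\delta_x$ for a point mass. The letter $c$ denotes positive universal constants that may change from line to line.

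### 2.1 Problem definition

Fix finite state and action spaces $\mathcal X$ and $\mathcal A$ with $A=|\mathcal A|$, a horizon $H$ and an initial distribution $\xi_0$. The learner knows the reward $r:\mathcal X\times\mathcal A\to[0,1]$ and a feature map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$.

In episode $n$ it chooses a policy $\pi_n$ and observes a trajectory $x_1,a_1,\dots,x_H,a_H,x_{H+1}$, generated from $x_1\sim\xi_0$ by an unknown kernel $P^n$. Policies may depend on the history. A mixture of policies draws one component at the start of each episode.

Let $V_n^\pi(x)$ be the expected return of $\pi$ from $x_1=x$ under $P^n$, and let $V_n^*=\max_\pi V_n^\pi$. The dynamic regret is
$$R_N=\sum_{n=1}^N\big(V_n^*(x_1^n)-V_n^{\pi_n}(x_1^n)\big).$$

### 2.2 Drifting sparse linear MDPs

The feature covariance of $\pi$ in episode $n$ is
$$\Sigma_n^\pi=\mathbb E^{\pi,P^n}\Big[\frac1H\sum_{h=1}^H\phi(x_h,a_h)\phi(x_h,a_h)^\top\Big].$$
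We call $\pi$ *$C$-exploratory in episode $n$* if $\sigma_{\min}(\Sigma_n^\pi)\ge C$.

**Definition 1 (Drifting sparse linear MDP).** Let $C,\rho\in(0,1]$ and let $\pi_e$ be a policy. A sequence $P^1,\dots,P^N$, fixed before the interaction, is *$(s,C,\rho)$-drifting* if the following hold.

1. $P^n(x'|x,a)=\phi(x,a)^\top\psi^n(x')$, where the vectors $\psi^n(x')\in\mathbb R^d$, $x'\in\mathcal X$, are supported on a common set $\mathcal K_n$ of size at most $s$.
2. $\sum_{x'}\|\psi^{n+1}(x')-\psi^n(x')\|_1\le\rho$ for all $n<N$.
3. In every episode some policy is $C$-exploratory, and $\pi_e$ is $C$-exploratory in episode 1.

The learner is given $s$, $C$, $\rho$, $N$ and $\pi_e$. We are interested in $N\gtrsim1/\rho$, when the MDP has time to change completely.

## 3 Hardness of staying exploratory

**Theorem 1 (Minimax lower bound under drift).** Let $H=2$, $s\ge5$, $C\le1/64$, $N\ge6/\rho$ and $d\ge33s^2N$. There are $\mathcal X,\mathcal A,\xi_0,r,\phi$ and $\pi_e$, with $A\le d$, such that for every learner some $(s,C,\rho)$-drifting sequence gives
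$$\mathbb E[R_N]\ge cNF(\rho).$$

*Proof.* The instances contain two kinds of states that reveal information. Probe states are always accessible, but they are costly and blind to certain directions. Informative states see those directions, but they lie behind an action that changes over time. Two claims are proved in Appendix B.

**Step 1: Construct a family of MDPs.** Put
$$k=\lfloor(s-3)/2\rfloor\ge s/6,\qquad K=128N,\qquad p=8C/k\le1/8.$$
Reserve coordinates $1,2,3$, with unit vectors $e_1,e_2,e_3$. For $j=0,\dots,K$, choose disjoint sets of further coordinates: a set $Z_j$ of size $k$ and a $k\times k$ array $U_j$. This uses at most $33s^2N$ coordinates. Let $Z=\bigcup_jZ_j$ and $z_j=\mathbf 1_{Z_j}/k$. Let $U$ consist of all coordinates outside $Z\cup\{1,2,3\}$.

The states and their features are as follows. Actions matter only at the initial state.

- The initial state $x_0$ has actions $a^0,\dots,a^K$ with features $e_1+\mathbf 1_{U_j}+\mathbf 1_{Z_j}$, and a *probe action* with feature $e_2$.
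- A good state $x_{\rm g}$ and a bad state $x_{\rm b}$ both have feature $e_1$. The reward is 1 at $x_{\rm g}$ and 0 elsewhere.
- There is a *probe state* for each $\tau\in\{\pm1\}^{U\cup Z}$. Its feature is $e_3$ plus the vector that equals $2\sqrt C\,\tau$ on $U$ and $(\tau-\bar\tau_j\mathbf 1)/2$ on each $Z_j$. Here $\bar\tau_j$ is the mean of $\tau$ over $Z_j$. These features are orthogonal to every $z_j$.
- There is an *informative state* for each $\tau\in\{\pm1\}^{K+1}$, with feature $e_3+\sum_j\tau_j\mathbf 1_{Z_j}$.

Let $\nu_{\rm p}$ and $\nu_{\rm i}$ be the uniform distributions on probe states and informative states. An MDP in the family is given by nonnegative vectors $\alpha,\beta$ supported on $U\cup Z$, with $\|\alpha\|_1,\|\beta\|_1\le1/8$. The coordinates of $\psi$ are the signed measures
$$\psi_1=\tfrac12\delta_{x_{\rm g}}+\tfrac12\delta_{x_{\rm b}},\qquad\psi_2=\nu_{\rm p},\qquad\psi_3=\tfrac14\nu_{\rm i}+\tfrac14\delta_{x_{\rm g}}+\tfrac12\delta_{x_{\rm b}},$$
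$$\psi_i=\alpha_i(\nu_{\rm i}-\delta_{x_{\rm b}})+\beta_i(\delta_{x_{\rm g}}-\delta_{x_{\rm b}})\qquad(i\in U\cup Z).$$
Thus $a^j$ leads to an informative state with probability $\sum_{i\in U_j\cup Z_j}\alpha_i$, and its value is $\frac12+\sum_{i\in U_j\cup Z_j}\beta_i$. The probe action has value 0, so each probe costs at least $1/2$. Let $\pi_e$ choose $a^0$ or the probe action with equal probability.

**Claim 1.** Each such $(\alpha,\beta)$ defines a transition kernel. If $a^j$ leads to an informative state with probability at least $p/2$, then the policy that chooses $a^j$ or the probe action with equal probability is $C$-exploratory.

A change of parameters contributes at most $2\|\Delta\alpha\|_1+2\|\Delta\beta\|_1$ to the drift. All sequences below start at $(\alpha,\beta)=(pz_0,0)$. At all times, $\alpha$ and $\beta$ together occupy at most $2k$ coordinates, and $\alpha$ has mass $p$ divided between at most two actions. Conditions 1 and 3 of Definition 1 therefore hold. The sequences are random but independent of the learner, so a lower bound on their average regret also holds for some realization.

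**Step 2: Hide an action.** Draw $J$ uniformly from $\{1,\dots,K\}$. Form $T\subseteq U_J$ by choosing one coordinate uniformly and independently from each row, and put $v_T=\mathbf 1_T/k$. Suppose that on an interval $I$ of episodes
$$\alpha_n=\alpha_n^0z_0+\alpha_n^1v_T+\alpha_n^2z_J,\qquad\beta_n=\beta_n^1v_T+\beta_n^2z_J,$$
with deterministic coefficients, and that all earlier episodes are independent of $(J,T)$. Call a probe in episode $n\in I$ *live* if $\alpha_n^1+\beta_n^1>0$.

**Claim 2.** Let $0<b\le1/8$ and $M(b)=\lfloor k^2/(48Cb^2)\rfloor$. Assume that on $I$:

(i) one of the sequences $(\alpha^1_n)$, $(\beta^1_n)$ vanishes and the other is at most $b$;

(ii) $\alpha_n^0=0$ whenever $\alpha_n^2+\beta_n^2>0$.

Then the probability that the learner plays $a^J$ in an episode of $I$ preceded by at most $M(b)$ live probes is at most $1/8$.

In the next two steps we choose a length $\ell\le1/\rho$ and run $m=\lfloor N/(6\ell)\rfloor\ge N/(12\ell)$ cycles. A cycle has three legs of $\ell$ episodes and uses a fresh pair $(J,T)$. On a leg from $\theta$ to $\theta'$, the parameter takes the values $\theta+(t/\ell)(\theta'-\theta)$ for $t=0,\dots,\ell-1$. After the last cycle the parameters stay at $(pz_0,0)$.

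**Step 3: The cost of tracking the optimal policy.** Let
$$b=\tfrac18\min\{1,(k^2\rho/C)^{1/4}\},\qquad\ell=\lceil2b/\rho\rceil.$$
Keep $\alpha=pz_0$, and in each cycle move $\beta$ along $0\to bv_T\to bv_T\to0$. The drift per episode is at most $\rho$.

Apply Claim 2 to the first two legs. With probability at least $7/8$, the learner either probes more than $M(b)$ times or misses $a^J$ throughout the second leg. Since $b\ge\rho/8$, we have $\ell\le10b/\rho$. Since $b^4\le k^2\rho/(4096C)$, it follows that
$$\frac{M(b)+1}{2}\ge\frac{k^2}{96Cb^2}\ge\frac{42b^2}{\rho}\ge\ell b.$$
Either outcome therefore costs at least $\ell b$, and
$$\mathbb E[R_N]\ge\tfrac78m\ell b\ge cN\min\{1,(s^2\rho/C)^{1/4}\}.\tag{2}$$

**Step 4: The cost of keeping an exploratory policy.** Let $\ell=\lceil4p/\rho\rceil$. In the *base sequence*, $\beta=0$ and each cycle moves $\alpha$ along
$$pz_0\to pv_T\to pz_J\to pz_0 .$$
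The drift per episode is again at most $\rho$. Let $E_i$ be the event that the learner probes more than $M(p)$ times during the first two legs of cycle $i$.

Suppose first that $\mathbb P(E_i)\ge1/2$ for every $i$. Then the regret on the base sequence is at least
$$\frac{m(M(p)+1)}4\ge\frac{N}{48\ell}\cdot\frac{k^2}{48Cp^2}\ge cN\min\Big\{1,\frac{s^5\rho}{C^4}\Big\}.\tag{3}$$
The last step uses $\ell\le\max\{1,8p/\rho\}$ and $p=8C/k$.

Otherwise $\mathbb P(E_i)<1/2$ for some $i$. Define an alternative sequence that agrees with the base sequence through the second leg of cycle $i$. From then on it keeps $\alpha=pz_J$ and sets $\beta=\min\{1/8,t\rho/2\}z_J$ for $t=0,1,2,\dots$. Its drift per episode is at most $\rho$, and $E_i$ has the same probability under both sequences.

Apply Claim 2 with $b=p$ to all episodes from the start of cycle $i$. Live probes occur only in the first two legs. Hence, with probability at least $1/2-1/8$, the learner never plays $a^J$ in this interval. The cycles end by episode $N/2$, and $\beta$ reaches its final value within another $1/\rho\le N/6$ episodes. For at least $N/3$ episodes, $a^J$ is therefore better than every other action by at least $1/8$. This gives
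$$\mathbb E[R_N]\ge\tfrac38\cdot\tfrac N3\cdot\tfrac18=N/64.\tag{4}$$

**Step 5: Conclusion.** For every learner, (2) holds on one sequence, and (3) or (4) holds on another. The larger of the two bounds is at least $cNF(\rho)$. ∎

**Remark 1 (The damage outlasts the drift).** We have $M(p)=\lfloor k^4/(3072C^3)\rfloor\ge85$ and $\ell\le1+32C/(k\rho)$. If $\rho$ exceeds a sufficiently large constant multiple of $C^4/s^5$, then $M(p)\ge2\ell$, so $E_1$ is impossible. In that case (4) holds for a sequence with total drift at most $5/4$ that is constant after episode $4/\rho$. The regret is nevertheless linear for $N$ as large as $d/(33s^2)$. If the same total drift is spread evenly over the $N$ episodes, Theorem 2 gives regret $\tilde O(N^{3/4})$ for fixed $s$ and $C$.

**Remark 2 (Longer horizons).** For $H>2$, place a deterministic chain of $H-2$ states before $x_0$, each with its own indicator feature. This adds $H-2$ to the sparsity and multiplies the eigenvalue bound by $2/H$. Theorem 1 therefore holds for every fixed $H\ge2$, with a constant depending on $H$, provided $s\ge H+3$ and $C\le1/(32H)$.

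## 4 Self-renewing fitted Q-iteration

The smallest eigenvalue is a poor quantity to maintain, since a sample covariance built from fewer than $d$ observations is singular. We maintain a weaker one.

**Definition 2 (Relaxed restricted eigenvalue).** For a symmetric matrix $\Sigma$, let
$$\lambda(\Sigma)=\min_{X\in\mathcal Q}\langle X,\Sigma\rangle,\qquad\mathcal Q=\Big\{X\succeq0:\ \|X\|_1\le1,\ \operatorname{tr}X\ge\frac1{16s}\Big\}.$$

Put $\kappa=C/(16s)$ and $B=4/\kappa$. Three properties follow directly, the last by taking $X=uu^\top/\|u\|_1^2$.

- **(P1)** If $\sigma_{\min}(\Sigma)\ge C$, then $\lambda(\Sigma)\ge\kappa$.
- **(P2)** $|\lambda(\Sigma)-\lambda(\Sigma')|\le\|\Sigma-\Sigma'\|_\infty$.
- **(P3)** If $\|u\|_1\le4\sqrt s\|u\|_2$, then $u^\top\Sigma u\ge\lambda(\Sigma)\|u\|_1^2$.

Each $X\in\mathcal Q$ defines a reward $g_X=\phi^\top X\phi$ with values in $[0,1]$. The expected return of $\pi$ for this reward in episode $n$ is $H\langle X,\Sigma_n^\pi\rangle$.

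**Regression.** Given transitions $(x_i,a_i,x_i')_{i\le W}$, let $\Phi$ have rows $\phi_i^\top=\phi(x_i,a_i)^\top$, and let $\hat\Sigma=\Phi^\top\Phi/W$. Define
$$\mathcal U_{\rm LP}=\{u:\|u\|_1\le B,\ \|\hat\Sigma u\|_\infty\le2\}.$$
For each $\omega\in\{-1,0,1\}^d$ with at most $s$ nonzero entries, let $u_\omega$ minimize $\|\hat\Sigma u-\omega\|_\infty$ over $\mathcal U_{\rm LP}$. The algorithm has two versions, which differ in a test set $\mathcal U$ and a parameter $D$:

- the *exhaustive version* uses $\mathcal U=\{u_\omega\}_\omega$ and $D=s$;
- the *LP version* uses $\mathcal U=\mathcal U_{\rm LP}$ and $D=B$.

Define the seminorm $\mathcal N(\zeta)=\max_{u\in\mathcal U}|\zeta^\top\Phi u|/W$ on $\mathbb R^W$. For $V:\mathcal X\to[0,H]$, put $y_i=V(x_i')$ and solve
$$\tilde w\in\arg\min_w\ \|w\|_1+2\,\mathcal N(y-\Phi w).\tag{5}$$
The estimate $\hat w(V)$ keeps the $s$ entries of $\tilde w$ of largest magnitude and clips them to $[-H/\sqrt C,H/\sqrt C]$.

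**Planning.** For a reward $g$, the routine $\mathrm{Plan}(g)$ starts from $\hat Q_H=g$ and computes, for $h=H,\dots,2$,
$$\hat V_h=\Pi_{[0,H]}\max_a\hat Q_h(\cdot,a),\qquad\hat Q_{h-1}=g+\phi^\top\hat w(\hat V_h).$$
Here $\Pi_{[0,H]}$ denotes clipping. The routine returns the greedy policy for $(\hat Q_h)_{h\le H}$.

**Parameters.** For a sufficiently small universal constant $c_0$, set
$$\iota=\log\frac{8dANHs}{C\delta},\quad\varepsilon=\min\Big\{\Big(\frac{BD\iota^4\rho}{H}\Big)^{1/4},\frac{c_0\kappa}{H}\Big\},\quad W=\Big\lceil\frac{BD\iota^4}{\varepsilon^2}\Big\rceil,\quad L=\Big\lfloor\frac\varepsilon\rho\Big\rfloor.$$
If $L<2W$, the guarantee below is trivial and the learner may act arbitrarily.

> **Algorithm 1: Self-renewing fitted Q-iteration**
>
> Set $\mu=\pi_e$. In each block of $L$ consecutive episodes:
>
> 1. **Sampling phase.** Run $\mu$ for $W$ episodes. From each, keep the transition at one independent, uniformly random step. All calls to Plan in this block use these data.
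> 2. **Renewal phase.** Start the online linear optimizer of Lemma C.2 on $\mathcal Q$. For $t=1,\dots,W$, receive $X_t$, run $\pi^{(t)}=\mathrm{Plan}(g_{X_t})$ for one episode, and give the optimizer the observed matrix $G_t=\frac1H\sum_h\phi(x_h,a_h)\phi(x_h,a_h)^\top$ as its loss. Then replace $\mu$ by the uniform mixture of $\pi^{(1)},\dots,\pi^{(W)}$.
> 3. **Exploitation phase.** Run $\mathrm{Plan}(r)$ for the rest of the block.

**Theorem 2 (Regret bound for self-renewing fitted Q-iteration).** Let $N\ge1/\rho$. On every $(s,C,\rho)$-drifting sequence, with probability at least $1-\delta$, the exhaustive version satisfies
$$R_N\le cHN\,F(H^3\iota^4\rho).$$
The same holds for the LP version with $F(H^3\iota^4\rho/C)$ in place of $F(H^3\iota^4\rho)$.

The proof is in Appendix A. Taking $\delta=1/N$ gives the same bound in expectation. For fixed $H$, Theorems 1 and 2 therefore match up to logarithmic factors.

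**Remark 3 (Errors do not accumulate).** The old policy is used only to make planning accurate. The new policy is then compared with the best policy of the current MDP. The guarantee $\lambda\ge\kappa/2$ is thus restored in every block, however many blocks have passed.

**Remark 4 (Computation).** In the LP version, (5) is a linear program by duality, and each step of the online optimizer is a convex program over $\mathcal Q$. That version runs in time polynomial in $d$, $A$, $H$ and $N$. The exhaustive version enumerates $d^{O(s)}$ test vectors.

## 5 Comparison with contextual bandits

Consider a sparse linear contextual bandit with binary rewards, a fixed context distribution and a drifting parameter. After adding an intercept and a terminal feature, it is a two-step MDP whose good and bad states share one feature vector. The covariance of each policy is then the same in every episode. This property alone removes the cost of upkeep.

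**Proposition 3.** Suppose, in addition to the assumptions of Theorem 2, that $\Sigma_n^{\pi_e}$ does not depend on $n$. Run the LP version without the renewal phase and with $\varepsilon=(B^2\iota^4\rho/H)^{1/4}$. Then, with probability at least $1-\delta$,
$$R_N\le cHN\big(H^3\iota^4s^2\rho/C^2\big)^{1/4}.$$

The sequences in Step 3 of the proof of Theorem 1 have this property, so the bound is tight for constant $C$ and $H$. In that case the minimax regret per episode is as follows, up to logarithmic factors.

| Speed of drift | Covariance of $\pi_e$ fixed | General MDP |
|---|---|---|
| $\rho\le s^{-6}$ | $(s^2\rho)^{1/4}$ | $(s^2\rho)^{1/4}$ |
| $s^{-6}\le\rho\le s^{-5}$ | $(s^2\rho)^{1/4}$ | $s^5\rho$ |
| $s^{-5}\le\rho\le s^{-2}$ | $(s^2\rho)^{1/4}$ | $1$ |

In the first row, a perishable exploratory policy is as good as a permanent one. In the second, upkeep dominates the regret. In the third, the optimal policy moves slowly enough to be tracked with well-conditioned data, but the learner cannot keep its access to such data.

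## 6 Discussion

A single exploratory policy supports dimension-free learning in a changing MDP as long as the drift stays below $C^4/s^5$, up to logarithmic factors, and (1) gives the cost of doing so.

Several questions remain open. We have not optimized the dependence on $H$. The factor $\log A$ comes from reusing one sample throughout the renewal phase, and we do not know whether the sharp rate requires it. We also do not know whether the optimal dependence on $C$ is attainable in polynomial time, or whether the learner can adapt to an unknown $\rho$.

## Appendix A. Proof of Theorem 2

If $L<2W$, then $\varepsilon/\rho<2W\le4BD\iota^4/\varepsilon^2$, and (6) below follows from $R_N\le HN$. Assume from now on that $2W\le L$. Note that $L\le N$, $\rho L\le\varepsilon$ and $L\ge\varepsilon/(2\rho)$. The constants $c$ below do not depend on $c_0$.

Consider a block starting at episode $n_0$, and condition on the past. The following two lemmas are proved in Appendix B.

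**Lemma A.1 (Uniform planning).** Suppose $\lambda(\Sigma_{n_0}^\mu)\ge\kappa/2$. With probability at least $1-\delta/(2N)$, simultaneously for all $g\in\{r\}\cup\{g_X:X\in\mathcal Q\}$, the policy $\mathrm{Plan}(g)$ is $cH^2\varepsilon$-optimal for $g$ under $P^{n_0}$ from every initial state.

**Lemma A.2 (Renewal).** Suppose the conclusion of Lemma A.1 holds and another block follows. With probability at least $1-\delta/(2N)$, the new mixture $\mu'$ satisfies $\lambda(\Sigma_{n_0+L}^{\mu'})\ge\kappa/2$.

By (P1), the hypothesis of Lemma A.1 holds in the first block. By induction and a union bound, its conclusion holds in all blocks with probability at least $1-\delta$.

On this event, Lemma C.1 shows that each exploitation episode has regret at most $cH^2\varepsilon+2H^2\rho L\le cH^2\varepsilon$. There are at most $2N/L$ blocks, and each has at most $2W$ other episodes. Hence
$$R_N\le\frac{4NWH}{L}+cNH^2\varepsilon\le cHN\Big(\frac{BD\iota^4\rho}{\varepsilon^3}+H\varepsilon\Big).\tag{6}$$
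Write $\bar\rho=H^3\iota^4\rho$. Substituting $\varepsilon$ and $B=64s/C$ gives
$$R_N\le c'HN\Big[\Big(\frac{sD\bar\rho}{C}\Big)^{1/4}+\frac{s^4D\bar\rho}{C^4}\Big],$$
where $c'$ is universal once $c_0$ is fixed. Take $D=s$ or $D=64s/C$, and combine with $R_N\le HN$. ∎

## Appendix B. Additional proofs

### B.1 Proof of Claim 1

Every feature vector has exactly one of its first three coordinates equal to 1 and the other two equal to 0. The measures $\psi_1,\psi_2,\psi_3$ have mass 1 and the others have mass 0, so each row of the kernel sums to 1.

Also $|\phi^\top\alpha|,|\phi^\top\beta|\le1/8$ everywhere. Both quantities are nonnegative at $x_0$, and both vanish for the probe action and at $x_{\rm g},x_{\rm b}$. All transition probabilities are therefore nonnegative.

Let $\Pi$ be the orthogonal projection onto the span of $z_0,\dots,z_K$. Let $I_U$ and $I_Z$ be the coordinate projections. Then
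$$\mathbb E_{\nu_{\rm p}}[\phi\phi^\top]=e_3e_3^\top+4C\,I_U+\tfrac14(I_Z-\Pi),\qquad\mathbb E_{\nu_{\rm i}}[\phi\phi^\top]=e_3e_3^\top+k\Pi.$$
The stated policy probes with probability $1/2$. It reaches $x_{\rm g}$ at step 2 with probability at least $1/4$, and an informative state with probability at least $p/4$. Its covariance $\Sigma$ therefore satisfies
$$2\Sigma\succeq\tfrac14e_1e_1^\top+\tfrac12e_2e_2^\top+\tfrac12e_3e_3^\top+2C\,I_U+\tfrac18(I_Z-\Pi)+\tfrac{pk}4\Pi\succeq2C\,I.\qquad∎$$

### B.2 Proof of Claim 2

We treat the case $\beta^1\equiv0$. The other case is identical with $\nu_{\rm i}$ and $\delta_{x_{\rm g}}$ exchanged in the law of a probe. Given $(J,T)$, let $Y$ consist of $M(b)$ independent outcomes $(x_2,x_3)$ of a probe under the parameters $(\alpha,\beta)=(bv_T,0)$.

Consider a simulator that sees $Y$ but not $(J,T)$. It runs the learner through the episodes before $I$, and then responds as follows.

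- It answers each action $a^j$, and each probe that is not live, using the parameters $(\alpha_n^0z_0,0)$.
- It answers a live probe with the next unused element of $Y$. With probability $1-\alpha_n^1/b$, it first replaces $x_3$ by a fresh draw from $\psi_3$. If no element is left, it stops.

Every answer has the correct conditional law, except an answer to $a^J$. For probes, this holds because probe features are orthogonal to all $z_j$ and the law of $x_3$ is affine in $\alpha^1_n$. For $a^j$ with $j\notin\{0,J\}$, the trajectory does not depend on the parameters. For $a^0$, an informative state is reached only when $\alpha_n^0>0$. In that case (ii) removes $z_J$, and informative features vanish on $U$.

The probability in the claim is therefore at most $\mathbb P(J\in\mathcal L)$, where $\mathcal L$ is the set of indices played during $I$ in the simulation. Note that $|\mathcal L|\le N$.

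Let $\mathbb P_0$ be the law under which $Y$ is instead generated with $\alpha=\beta=0$. Then $\mathcal L$ is independent of $J$, so $\mathbb P_0(J\in\mathcal L)\le N/K=1/128$.

Given $T$, one element of $Y$ has likelihood ratio $1+2\sqrt C\,b\,(\tau^\top v_T)f(x_3)$ with respect to $\mathbb P_0$. Here $\tau$ is the sign vector of $x_2$, and $f$ equals 4 on informative states, $-2$ at $x_{\rm b}$ and 0 at $x_{\rm g}$. Under $\mathbb P_0$, the variables $\tau$ and $x_3$ are independent, $\mathbb E_0f=0$ and $\mathbb E_0f^2=6$.

Let $T'$ be an independent copy of $T$ given $J$. Then $|T\cap T'|$ is binomial with parameters $k$ and $1/k$. The likelihood ratio of $(J,Y)$ has second moment
$$\mathbb E\Big(1+\frac{24Cb^2|T\cap T'|}{k^2}\Big)^{M(b)}\le\mathbb E\,e^{|T\cap T'|/2}=\Big(1+\frac{\sqrt e-1}{k}\Big)^k\le2.$$
By Cauchy–Schwarz, $\mathbb P(J\in\mathcal L)\le\sqrt{2/128}=1/8$. ∎

### B.3 Proof of Lemma A.1

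Transition $i$ comes from episode $n_0+i-1$, and the $W$ transitions are independent. Let $\mathcal V$ be the class of functions
$$x\mapsto\Pi_{[0,H]}\max_a\{g(x,a)+\phi(x,a)^\top w\},$$
where $g$ is one of the rewards in the lemma, $w$ is $s$-sparse and $\|w\|_\infty\le H/\sqrt C$. It contains every regression target that Plan can use.

For $V\in\mathcal V$, put $w_i=\sum_{x'}\psi^{n_0+i-1}(x')V(x')$. The vector $w_1$ is $s$-sparse, and $\|w_{i+1}-w_i\|_1\le H\rho$. Since $|\phi^\top w_1|\le H$ everywhere and a $C$-exploratory policy exists, $\|w_1\|_2\le H/\sqrt C$. We bound $\|\hat w(V)-w_1\|_1$ uniformly over $\mathcal V$.

**Step 1: The design.** For $0\le m<W$, let $S_m=\frac1W\sum_{i>m}\phi_i\phi_i^\top$, so that $S_0=\hat\Sigma$. Apply Hoeffding's inequality, a union bound over $m$ and the entries, and Lemma C.1. With probability at least $1-\delta/(4N)$, for all $m$,
$$\Big\|S_m-\frac{W-m}W\Sigma_{n_0}^\mu\Big\|_\infty\le H\rho L+c\sqrt{\iota/W}\le\frac\kappa8,\tag{7}$$
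provided $c_0$ is small enough. Assume (7) from now on.

By (P2), $\lambda(\hat\Sigma)\ge\kappa/4=1/B$. Moreover, $\|S_m-\frac{W-m}W\hat\Sigma\|_\infty\le1/B$, and hence
$$\|S_mu\|_\infty\le3\qquad\text{for all }m\text{ and all }u\in\mathcal U_{\rm LP}.\tag{8}$$

**Step 2: A deterministic error bound.** Fix an $s$-sparse sign vector $\omega$, and let
$$f(u)=\tfrac12u^\top\hat\Sigma u-\omega^\top u+\tfrac14\|u\|_1.$$
If $f(u)\le0$, then $\|u\|_1\le4\omega^\top u\le4\sqrt s\|u\|_2$, and (P3) gives $u^\top\hat\Sigma u\ge\|u\|_1^2/B$. The set $\{f\le0\}$ is therefore bounded. It contains 0, so it contains a minimizer $u$ of $f$.

The optimality conditions give $\|\hat\Sigma u-\omega\|_\infty\le1/4$ and $u^\top\hat\Sigma u=\omega^\top u-\frac14\|u\|_1\le\|u\|_1$. Thus $\|u\|_1\le B$ and $u\in\mathcal U_{\rm LP}$. It follows that $\|\hat\Sigma u_\omega-\omega\|_\infty\le1/4$. In both versions, $u_\omega\in\mathcal U$.

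Now let $\zeta=y-\Phi w_1$ and $v=\tilde w-w_1$. Let $S$ be the support of $w_1$, and let $\omega$ be the sign vector of $v_S$. Then
$$\|v_S\|_1=\omega^\top v\le u_\omega^\top\hat\Sigma v+\tfrac14\|v\|_1\le\mathcal N(\Phi v)+\tfrac14\|v\|_1.$$
Consequently,
$$\|\tilde w\|_1\ge\|w_1\|_1+\|v\|_1-2\|v_S\|_1\ge\|w_1\|_1+\tfrac12\|v\|_1-2\mathcal N(\Phi v).$$
Also $\mathcal N(y-\Phi\tilde w)\ge\mathcal N(\Phi v)-\mathcal N(\zeta)$. Comparing the objective (5) at $\tilde w$ and $w_1$ yields $\|v\|_1\le8\mathcal N(\zeta)$.

Keeping the $s$ largest entries moves $\tilde w$ by at most $\|v\|_1$, because $w_1$ is $s$-sparse. Clipping does not increase the error. Hence
$$\|\hat w(V)-w_1\|_1\le16\,\mathcal N(\zeta).\tag{9}$$
Split $\zeta=\zeta^{\rm dr}+\xi(V)$ into drift and noise, where
$$\zeta^{\rm dr}_i=\phi_i^\top(w_i-w_1),\qquad\xi_i(V)=V(x_i')-\phi_i^\top w_i.$$

**Step 3: The drift.** Write $w_i-w_1=\sum_{m<i}(w_{m+1}-w_m)$ and exchange the order of summation. By (8), for each $u\in\mathcal U$,
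$$\Big|\frac1W\sum_i\zeta_i^{\rm dr}\phi_i^\top u\Big|=\Big|\sum_{m=1}^{W-1}u^\top S_m(w_{m+1}-w_m)\Big|\le3WH\rho\le3H\varepsilon.\tag{10}$$

**Step 4: The noise.** Condition on the pairs $(x_i,a_i)$. This fixes $\mathcal N$. The states $x_i'$ remain independent, and each $\xi_i(V)$ has mean zero. Let $\tau$ be a vector of independent uniform signs, and let $\odot$ denote the entrywise product.

For fixed $y\in\mathbb R^W$, the map $\tau\mapsto\mathcal N(\tau\odot y)$ is a seminorm. Its Euclidean Lipschitz constant is at most $\|y\|_\infty\sqrt{2B/W}$, since $u^\top\hat\Sigma u\le2B$ on $\mathcal U$.

Its mean is at most $c\|y\|_\infty\sqrt{BD\iota/W}$. In the exhaustive version, this is the sub-Gaussian maximal inequality over at most $(2d+1)^s$ vectors. In the LP version, it follows from $\mathcal N(\zeta)\le B\|\Phi^\top\zeta\|_\infty/W$ and the same inequality over $d$ coordinates. Lemma C.3(b) now gives, for all $q\ge1$,
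$$\|\mathcal N(\tau\odot y)\|_{L^q}\le c\|y\|_\infty\sqrt{B/W}\,\big(\sqrt{D\iota}+\sqrt q\big).\tag{11}$$

Next fix the $x_i'$ and consider the set $\mathcal Y=\{(V(x_i'))_{i\le W}:V\in\mathcal V\}$. For $1/(2\sqrt W)\le\eta\le1$, we cover it in the supremum norm at radius $H\eta$ by Maurey's method, as in Zhang (2002).

Any $X$ with $\|X\|_1\le1$ is the mean of a random matrix with values in $\{0\}\cup\{\pm e_je_{j'}^\top\}$. Average $\lceil8\log(4WA)/\eta^2\rceil$ independent copies. By Hoeffding's inequality, some realization approximates $g_X$ within $\eta/2$ at all $WA$ pairs $(x_i',a)$. The logarithm of the number of possible averages is at most $c\iota^2/\eta^2$.

Rounding the entries of $w$ to a grid of mesh $H\eta/(2s)$ changes $\phi^\top w$ by at most $H\eta/2$ and leaves at most $e^{cs\iota}$ possibilities. Maximization and clipping are 1-Lipschitz. So $\mathcal Y$ has an $H\eta$-cover of logarithmic size at most $c(\iota^2/\eta^2+s\iota)$.

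Use these covers at $\eta=2^{-j}$ for $1\le j\le j^*=\lceil\log_2\sqrt W\rceil$, and the cover $\{0\}$ at $j=0$. Each $y\in\mathcal Y$ is a sum of increments between successive covers and a remainder. The increment at level $j$ has supremum norm at most $3H2^{-j}$ and takes at most $\exp(c(4^j\iota^2+s\iota))$ values. The remainder has Euclidean norm at most $H$, so it contributes at most $H\sqrt{2B/W}$.

By (11), Lemma C.3(c) and $D\ge s$,
$$\Big\|\sup_{y\in\mathcal Y}\mathcal N(\tau\odot y)\Big\|_{L^\iota}\le cH\sqrt{\frac BW}\Big(1+\sum_{j=1}^{j^*}2^{-j}\big(\sqrt{D\iota}+2^j\iota\big)\Big)\le cH\iota^2\sqrt{\frac{BD}W}\le cH\varepsilon.$$
This bound does not depend on the $x_i'$. Lemma C.3(a) and Markov's inequality give
$$\sup_{V\in\mathcal V}\mathcal N(\xi(V))\le cH\varepsilon\tag{12}$$
with probability at least $1-e^{-\iota}\ge1-\delta/(4N)$.

**Step 5: From regression to planning.** By (9), (10) and (12), for all $V\in\mathcal V$ and all $(x,a)$,
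$$\Big|\phi(x,a)^\top\hat w(V)-\sum_{x'}P^{n_0}(x'|x,a)V(x')\Big|\le cH\varepsilon.$$
Fix $g$. Under $P^{n_0}$, both the optimal value and the value of the greedy policy at step $h$ lie in $[0,H]$, so clipping does not increase the distance to either. Backward induction shows that $\hat V_h$, defined in the same way for $h=1$, is within $(H-h)cH\varepsilon$ of each. The two values at step 1 therefore differ by at most $2cH^2\varepsilon$. ∎

### B.4 Proof of Lemma A.2

Some policy is $C$-exploratory in episode $n_0$. By (P1), the optimal expected return for each $g_X$ under $P^{n_0}$ is at least $H\kappa$. The conclusion of Lemma A.1 holds for all $X$ at once, so it applies to the adaptively chosen $X_t$:
$$\langle X_t,\Sigma_{n_0}^{\pi^{(t)}}\rangle\ge\kappa-cH\varepsilon.$$

Let $\bar G_t$ be the conditional mean of $G_t$ given all earlier episodes. By Lemma C.1, it is within $H\varepsilon$ entrywise of both $\Sigma_{n_0}^{\pi^{(t)}}$ and $\Sigma_{n_0+L}^{\pi^{(t)}}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/(2N)$,
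$$\Big|\frac1W\sum_t\langle X_t,G_t-\bar G_t\rangle\Big|+\Big\|\frac1W\sum_t(G_t-\bar G_t)\Big\|_\infty\le c\sqrt{\iota/W}\le c\varepsilon.$$
On this event, Lemma C.2 gives
$$\lambda\Big(\frac1W\sum_tG_t\Big)\ge\frac1W\sum_t\langle X_t,G_t\rangle-c\varepsilon\ge\kappa-cH\varepsilon.$$
The matrix $\Sigma_{n_0+L}^{\mu'}=\frac1W\sum_t\Sigma_{n_0+L}^{\pi^{(t)}}$ is within $cH\varepsilon$ entrywise of $\frac1W\sum_tG_t$. By (P2),
$$\lambda(\Sigma_{n_0+L}^{\mu'})\ge\kappa-cH\varepsilon\ge(1-cc_0)\kappa\ge\kappa/2$$
for small enough $c_0$. ∎

### B.5 Proof of Proposition 3

If $\varepsilon>c_0$ or $L<2W$, the bound follows from $R_N\le HN$. Otherwise, note that the proof of Lemma A.1 used $\varepsilon\le c_0\kappa/H$ only in (7). The term $H\rho L$ in (7) is now absent, because the covariance of $\mu=\pi_e$ is constant. The remaining term is at most $c\varepsilon/B\le\kappa/8$, because $D=B$ and $\varepsilon\le c_0$.

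Lemma A.1 therefore applies in every block, and (6) holds. Substituting $\varepsilon$ finishes the proof. ∎

## Appendix C. Supporting lemmas

**Lemma C.1 (Effect of drift).** For every policy $\pi$ and all $n,n'$,
$$\|\Sigma_n^\pi-\Sigma_{n'}^\pi\|_\infty\le H\rho|n-n'|,\qquad\|V_n^\pi-V_{n'}^\pi\|_\infty\le H^2\rho|n-n'|.$$

*Proof.* Since $\|\phi\|_\infty\le1$, corresponding rows of $P^n$ and $P^{n'}$ are within $\rho|n-n'|$ in $\ell_1$. Replacing the kernel one step at a time shows that the trajectory laws are within $H\rho|n-n'|$ in $\ell_1$. The two statistics are bounded by 1 and $H$, respectively. ∎

**Lemma C.2 (Online linear optimization; see Shalev-Shwartz, 2012, Chapter 2).** Let $\mathcal Q$ be a nonempty compact convex subset of the unit $\ell_1$-ball of $\mathbb R^m$. Follow-the-regularized-leader, with a suitably scaled regularizer $\|\cdot\|_q^2$ and $q=1+1/\log(3m)$, chooses $X_t\in\mathcal Q$ as a function of $G_1,\dots,G_{t-1}$. For every sequence with $\|G_t\|_\infty\le1$, it satisfies
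$$\sum_{t=1}^W\langle X_t,G_t\rangle-\min_{X\in\mathcal Q}\sum_{t=1}^W\langle X,G_t\rangle\le c\sqrt{W\log(3m)}.$$

**Lemma C.3 (Moment inequalities).** Let $q\ge1$, let $\tau$ be uniform on $\{\pm1\}^W$, and let $\mathcal N$ be a seminorm on $\mathbb R^W$.

(a) Let $x_1',\dots,x_W'$ be independent of each other and of $\tau$, and put $y(V)=(V(x_i'))_i$. For any bounded class $\mathcal V$,
$$\Big\|\sup_{V\in\mathcal V}\mathcal N\big(y(V)-\mathbb Ey(V)\big)\Big\|_{L^q}\le2\Big\|\sup_{V\in\mathcal V}\mathcal N(\tau\odot y(V))\Big\|_{L^q}.$$

(b) If $\mathcal N\le\Lambda\|\cdot\|_2$, then $\|\mathcal N(\tau)\|_{L^q}\le\mathbb E\mathcal N(\tau)+c\Lambda\sqrt q$.

(c) For any random variables $Y_1,\dots,Y_m$, we have $\|\max_i|Y_i|\|_{L^q}\le e\max_i\|Y_i\|_{L^{q+\log m}}$.

Parts (a) and (b) are symmetrization and the concentration of Rademacher series (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.7). Part (c) follows by bounding the maximum of the $(q+\log m)$-th powers by their sum.

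## References

- O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- Y. Cheng, J. Yang and Y. Liang. Provably efficient algorithm for nonstationary low-rank MDPs. *NeurIPS*, 2023.
- A. d'Aspremont, L. El Ghaoui, M. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
- N. Golowich, A. Moitra and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*, 2024.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- B. Hao, T. Lattimore, Cs. Szepesvári and M. Wang. Online sparse reinforcement learning. *AISTATS*, 2021. arXiv:2011.04018.
- E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
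- K. Jang, C. Zhang and K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.
- A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. *IEEE Transactions on Information Theory*, 2011.
- W. Kim, G. Iyengar and A. Zeevi. A doubly robust approach to sparse reinforcement learning. *AISTATS*, 2024.
- R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv preprint, 2021.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Q. Li, Y. Zhai, Y. Ma and S. Levine. Understanding the complexity gains of single-task RL with a curriculum. *ICML*, 2023.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.
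- S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- A. Touati and P. Vincent. Efficient learning in non-stationary linear Markov decision processes. arXiv preprint, 2020.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- A. Wagenmaker et al. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. *NeurIPS*, 2024.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- H. Zhou, J. Chen, L. Varshney and A. Jagmohan. Nonstationary reinforcement learning with linear function approximation. *TMLR*, 2022.
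- H. Zhu, R. Wang and J. Lee. Provably efficient reinforcement learning via surprise bound. *AISTATS*, 2023.
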